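# Optimal design with nonlinear boundary conditions: exactness and solvability of the scalar relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the arrangement of two isotropic conductors, in fixed proportions, that minimizes the Dirichlet energy in a bounded Lipschitz domain of dimension at least two. The boundary condition is given by any nonzero maximal monotone graph through the origin. Sources belong to the dual of $H^1$, and the mean boundary flux that they impose lies in the interior of the range of the graph. We show that a simple laminate solves the relaxed problem, and that the scalar problem, in which the conductivity is the arithmetic mean of the phases, has exactly the optimal value. Our main theorem says that the scalar problem has a minimizer for every such source if and only if the graph is a single vertical step. Thus solvability always holds for the Dirichlet, Signorini and Tresca conditions, and fails for some source for the Robin and radiation conditions. For radiation in a ball, we give an explicit example of failure in which the source is a nonnegative measure.

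*Keywords:* optimal design, nonlinear boundary condition, thermal radiation, homogenization, laminate.

*2020 MSC:* 80M50; 35J65, 49J45, 80M40.

## 1. Introduction

Minimizing sequences in two-material design tend to oscillate, and their limits are anisotropic composites. Homogenization describes these limits [1, 10, 11]. In computations one often solves a simpler *scalar problem*, in which the characteristic function of one material is replaced by a density and the conductivity remains isotropic. One then wants to know whether the scalar problem has the right value, and whether it has a solution.

For the Dirichlet energy under the Dirichlet boundary condition, both answers are positive, by the work of Céa and Malanowski [6] and of Murat and Tartar [11]. For other costs, an optimal scalar coefficient need not exist. Murat [9] gave the classical counterexamples, and Buttazzo, Casado-Díaz and Maestre [3] give one for a perturbation of the compliance. For a single linear state equation, Raitums [12] and Tartar [13] showed that simple laminates suffice for relaxation.

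Kita, Matsushima and Oka [8] considered the Dirichlet energy under nonlinear boundary conditions, including thermal radiation. Their main result [8, Theorem 3.1] states that the problem over all composites is a true relaxation. They assume that the boundary graph is single-valued, that its potential is quadratically coercive, and that the states satisfy a weak equation. Since the problem is not self-adjoint, they regard the scalar problem in general only as a way to estimate the optimal value [8, §3.2]. Here we remove these assumptions and answer both questions about the scalar problem.

### 1.1. Setting of the problem

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded Lipschitz domain. Put $\Gamma=\partial\Omega$ and $V=H^1(\Omega)$, and fix $0<\alpha<\beta$ and $\gamma\in(0,1)$. Let $\mathcal M$ be the set of measurable symmetric matrix fields with $\alpha\mathbb I\le A\le\beta\mathbb I$.

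Let $j:\mathbb R\to[0,\infty]$ be convex and lower semicontinuous, with $j(0)=0$ and $j\not\equiv0$. Thus $\partial j$ is an arbitrary nonzero maximal monotone graph through the origin. The state problem is

$$
-\operatorname{div}(A\nabla u)=f\ \text{ in }\Omega,\qquad -A\nabla u\cdot\nu\in\partial j(u)\ \text{ on }\Gamma. \tag{1.1}
$$

Write $I$ for the interior of the range of $\partial j$. We call $f\in V^*$ *admissible* if

$$
r_f:=\langle f,1\rangle/|\Gamma|\in I.
$$

A solution can exist only if $r_f\in\overline I$. Under the coercivity assumption of [8], $I=\mathbb R$ and every $f\in V^*$ is admissible.

The energy of $A$ is $\mathcal E(A)=\int_\Omega A\nabla u\cdot\nabla u$. Scalars are identified with multiples of $\mathbb I$. For $t\in[0,1]$ and a unit vector $n$, set

$$
\kappa[t]=\alpha(1-t)+\beta t,\qquad \mu[t]=\Big(\frac{1-t}{\alpha}+\frac t\beta\Big)^{-1},\qquad
L[t,n]=\kappa[t](\mathbb I-n\otimes n)+\mu[t]\,n\otimes n .
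$$

The matrix $L[t,n]$ is the conductivity of a simple laminate with normal $n$. Let

$$
\Theta=\Big\{\theta\in L^\infty(\Omega;[0,1]):\int_\Omega\theta=\gamma|\Omega|\Big\},
$$

and let $\mathcal{CD}$ consist of the characteristic functions in $\Theta$. The design problem and the scalar problem are, respectively,

$$
\inf_{\chi\in\mathcal{CD}}\mathcal E(\kappa[\chi]), \tag{1.2}
$$

$$
\inf_{\theta\in\Theta}\mathcal E(\kappa[\theta]). \tag{1.3}
$$

**Definition 1.1** (Step graph). The graph $\partial j$ is a *step* if $I\subset\partial j(s_0)$ for some $s_0\in\mathbb R$.

**Example 1.2** (Boundary laws). The Dirichlet and Signorini conditions, for which $j$ is the indicator function of $\{0\}$ or of a half-line, are steps. So is the Tresca condition $j(s)=c|s|$. The laws $\partial j(s)=\sigma|s|^{r-2}s$ with $r\ge2$ and $\sigma>0$, which include convection and radiation, are not steps. Neither is the double obstacle condition.

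### 1.2. Aims and plan of the paper

Section 2 proves convergence of energies under H-convergence for admissible sources. Section 3 shows that, for these sources, (1.2) and (1.3) have the same value and that a simple laminate attains it (Theorem 3.1). This contains [8, Theorem 3.1]. The methods in these two sections are adaptations of classical ones.

The main result is Theorem 4.1: **for any fixed $\Omega,\alpha,\beta,\gamma$ as above, problem (1.3) has a minimizer for every admissible source if and only if $\partial j$ is a step.** In contrast to [3, 9], the cost is always the Dirichlet energy, and nonexistence is caused by the boundary law. The proof uses no adjoint equation and no regularity of the graph or of the designs.

Section 5 gives consequences for the level set approximation of [8]. Section 6 solves a radiation problem in a ball, with a nonnegative measure as source, for which (1.3) has no minimizer. Section 7 concludes the paper.

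## 2. Homogenization problem for (1.1)

Put $J(v)=\int_\Gamma j(v)$ for $v\in V$. The set $\partial J(u)\subset V^*$ depends only on the trace of $u$, and its elements vanish on $H^1_0(\Omega)$.

Let $\omega$ be empty or a smooth domain with $\omega\Subset\Omega$. Set

$$
O=\Omega\setminus\overline\omega,\qquad V_\omega=\{\varphi\in V:\varphi\text{ is constant in }\omega\}.
$$

Fix $\zeta\in C_c^\infty(\Omega;[0,1])$ equal to $1$ near $\overline\omega$.

**Definition 2.1** (States). A function $u\in V$ is an *$\omega$-state* for $(A,f)$ if there is $q\in\partial J(u)$ such that

$$
\int_\Omega A\nabla u\cdot\nabla\varphi+\langle q,\varphi\rangle=\langle f,\varphi\rangle\qquad\text{for all }\varphi\in V_\omega. \tag{2.1}
$$

If $\omega=\emptyset$, we call $u$ a *state*.

States are exactly the solutions of the variational inequality used for (1.1) in [8]. Whether $u$ is an $\omega$-state depends only on its trace and on the flux $A\nabla u$ in $O$.

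### 2.1. Solvability of (1.1)

**Lemma 2.2** (Existence and bounds). *Let $f$ be admissible.*

(i) *For every $A\in\mathcal M$ a state exists, and its gradient is unique. The states are bounded in $V$, uniformly in $A$.*

(ii) *Any family of $\omega$-states, with coefficients in $\mathcal M$ and gradients bounded in $L^2(\Omega)$, is bounded in $V$.*

*Proof.* For each $r\in I$ there is $C$ such that

$$
j(s)\ge rs+C^{-1}|s|-C\qquad(s\in\mathbb R). \tag{2.2}
$$

Let $\bar v$ be the mean of $v$ on $\Gamma$, so that $\|v-\bar v\|_V\le C\|\nabla v\|_2$. Taking $r=r_f$ gives

$$
J(v)-\langle f,v\rangle\ge C^{-1}|\bar v|-C(1+\|\nabla v\|_2).
$$

Hence $\frac12\int A\nabla v\cdot\nabla v+J(v)-\langle f,v\rangle$ is coercive, uniformly in $A$. It is convex and lower semicontinuous, strictly convex in $\nabla v$, and zero at $v=0$. Its minimizers are the states, which proves (i).

For (ii), test (2.1) with $\bar u+(1-\zeta)(u-\bar u)$, which has the same trace as $u$. We obtain $J(u)\le\langle q,u\rangle\le r_f|\Gamma|\bar u+C$. Now (2.2) bounds $\bar u$. ∎

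### 2.2. Convergence of states and energies

We use the following results of Murat and Tartar; see [10, 11] and [1, Chapters 1 and 2].

* **(H1)** H-convergence is local and makes $\mathcal M$ a compact metrizable space. It is implied by convergence almost everywhere. Changing a sequence on sets whose measures tend to zero does not change its H-limit.
* **(H2)** Suppose that $A_n\overset H\to A$, that $u_n\rightharpoonup u$ in $H^1(O)$, and that $\operatorname{div}(A_n\nabla u_n)$ is independent of $n$ in $O$. Then $A_n\nabla u_n\rightharpoonup A\nabla u$ in $L^2(O)$, and $A_n\nabla u_n\cdot\nabla u_n\to A\nabla u\cdot\nabla u$ in $\mathcal D'(O)$.
* **(H3)** There are sets $G_t$ of symmetric matrices such that the weak-$*$ and H-limits $(\theta,A)$ of sequences $(\chi_n,\kappa[\chi_n])$, with $\chi_n$ characteristic functions, are exactly the measurable pairs with $A(x)\in G_{\theta(x)}$ a.e. The set $G_t$ contains every $L[t,n]$, and its elements satisfy $\mu[t]\mathbb I\le A\le\kappa[t]\mathbb I$.

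The next result is in the spirit of the convergence theory for variational inequalities [2]. We need its localized form.

**Theorem 2.3** (Homogenization). *Let $A_n\overset H\to A$ in $\mathcal M$, and let $u_n$ be $\omega$-states for $(A_n,f)$ with $u_n\rightharpoonup u$ in $V$. Then $u$ is an $\omega$-state for $(A,f)$, and*

$$
\int_O A\nabla u\cdot\nabla u\le\liminf_n\int_O A_n\nabla u_n\cdot\nabla u_n. \tag{2.3}
$$

*If $f$ is admissible, then $\mathcal E$ is continuous on $\mathcal M$ for H-convergence.*

*Proof.* The energy densities are nonnegative. Therefore (H2) gives (2.3), and also (2.3) with the weight $1-\zeta$. For every $\varphi\in V$,

$$
\langle q_n,\varphi\rangle=\langle f,(1-\zeta)\varphi\rangle-\int_O A_n\nabla u_n\cdot\nabla((1-\zeta)\varphi).
$$

Thus $q_n\rightharpoonup q$ in $V^*$, where $q$ is given by the same formula with $A\nabla u$, and (2.1) passes to the limit.

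Taking $\varphi=u_n$ and using the weighted inequality, we get $\limsup\langle q_n,u_n\rangle\le\langle q,u\rangle$. We can therefore pass to the limit in $J(v)\ge J(u_n)+\langle q_n,v-u_n\rangle$. This gives $q\in\partial J(u)$.

Monotonicity now gives $\langle q_n-q,u_n-u\rangle\ge0$, so $\langle q_n,u_n\rangle\to\langle q,u\rangle$. When $\omega=\emptyset$, it follows that $\mathcal E(A_n)=\langle f-q_n,u_n\rangle\to\mathcal E(A)$. Lemma 2.2(i) and a subsequence argument finish the proof. ∎

## 3. Relaxation problem for (1.2)

Let $\mathcal{RD}$ be the set of pairs $(\theta,A)$ in (H3) with $\theta\in\Theta$. Let $\mathcal{LD}\subset\mathcal{RD}$ consist of the pairs $(\theta,L[\theta,n])$, where $n$ is a measurable unit vector field.

**Theorem 3.1** (Exactness of laminates and of the scalar problem). *If $f$ is admissible, then*

$$
\inf_{\chi\in\mathcal{CD}}\mathcal E(\kappa[\chi])
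=\inf_{\theta\in\Theta}\mathcal E(\kappa[\theta])
=\min_{(\theta,A)\in\mathcal{LD}}\mathcal E(A)
=\min_{(\theta,A)\in\mathcal{RD}}\mathcal E(A). \tag{3.1}
$$

*Every minimizing sequence of (1.2) has a subsequence converging to a minimizer in $\mathcal{RD}$, and every minimizer in $\mathcal{RD}$ is such a limit.*

*Proof.* By (H1), $\mathcal{RD}$ is compact. The designs coming from $\mathcal{CD}$ are dense in it, since the volume of an approximating sequence can be corrected on sets of vanishing measure. Theorem 2.3 therefore gives the equality of the first and last terms of (3.1), together with the last assertion.

Let $\theta\in\Theta$, and let $u$ be a state for $\kappa[\theta]$. Choose $n\perp\nabla u$. Then $L[\theta,n]\nabla u=\kappa[\theta]\nabla u$, so these two coefficients have the same state and energy. Since $\mathcal{CD}\subset\Theta$, the second term of (3.1) lies between the last and the first.

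For the third term we use the description of attainable fluxes from [12, 13]. Let $(\theta,A)\in\mathcal{RD}$ have state $u$. Put $\xi=\nabla u$, $P=A\xi$, and

$$
Q(x,t)=(P-\kappa[t]\xi)\cdot(P-\mu[t]\xi).
$$

By (H3), $Q(x,\theta(x))\le0$, whereas $Q(x,0)\ge0$ and $Q(x,1)\ge0$. The smallest and largest zeros $t_\pm(x)$ of $Q(x,\cdot)$ in $[0,1]$ are measurable and satisfy $t_-\le\theta\le t_+$. Set $\theta'=t_-$ on $\{x_1<\tau\}$ and $\theta'=t_+$ elsewhere. By continuity, $\tau$ can be chosen so that $\theta'\in\Theta$.

Let $N=\kappa[\theta']\xi-P$. The equation $Q(x,\theta')=0$ reads $|N|^2=(\kappa[\theta']-\mu[\theta'])N\cdot\xi$. Take $n=N/|N|$ where $N\ne0$, and $n\perp\xi$ elsewhere. Then $L[\theta',n]\xi=P$, so this laminate has the same state and energy as $A$. ∎

## 4. Existence and nonexistence of minimizers for (1.3)

**Theorem 4.1** (Characterization of the boundary laws). *Fix a bounded Lipschitz domain $\Omega\subset\mathbb R^d$ with $d\ge2$, numbers $0<\alpha<\beta$ and $\gamma\in(0,1)$, and $j$ as in §1.1. The following are equivalent.*

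(a) *Problem (1.3) has a minimizer for every admissible $f\in V^*$.*

(b) *The graph $\partial j$ is a step.*

The implication (b) ⇒ (a) is short. For the converse, we minimize the energy over the design and also over the distribution of the source in a large subdomain $\omega$. If the graph is not a step, the optimal temperature can be made nonconstant in $\omega$ (§4.2). The design there solves a convex problem involving the harmonic mean (§4.3). Prescribing the better conductor on suitable balls excludes all unmixed solutions of that problem (§4.4). Finally, we enforce this prescription by an additional source (§4.5).

### 4.1. Step graphs

*Proof of* (b) ⇒ (a). Here the argument of [6] applies. If $I\subset\partial j(s_0)$, then $j^*(r)=rs_0-j(s_0)$ on $I$. Hence $j(s)=j(s_0)+\sup_{r\in I}r(s-s_0)$.

Testing the subgradient inequality with $s_0$ and $2u-s_0$ gives $\langle q,u-s_0\rangle=J(u)-J(s_0)$. Using (2.1) with $\varphi=u-s_0$ and the minimizing property of $u$, we find

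$$
\mathcal E(\kappa[\theta])=\max_{v\in V}\Big\{2\langle f,v-s_0\rangle-2J(v)+2J(s_0)-\int_\Omega\kappa[\theta]|\nabla v|^2\Big\}.
$$

This is weakly-$*$ lower semicontinuous on the weakly-$*$ compact set $\Theta$. ∎

In the rest of this section, $\partial j$ is not a step. We set

$$
\delta=\alpha/\beta,\qquad \eta=\tfrac14\min\{\gamma,1-\gamma\}|\Omega|.
$$

### 4.2. A source that favors a nonconstant interior temperature

**Lemma 4.2** (Boundary inequality). *There are Lipschitz functions $y,w$ and a function $\hat q\in L^\infty(\Gamma)$, with mean value in $I$ and with $\hat q\in\partial j(y+w)$ a.e., that have the following property. For*

$$
c\in\mathbb R,\qquad z\in V,\qquad q\in\partial J(c+w+z),\qquad\langle q-\hat q,1\rangle=0,
$$

*put $T=\langle q-\hat q,\delta z-2w\rangle$. Then:*

(i) *$T\ge C^{-1}|c|-C(1+\|z\|_{L^2(\Gamma)})$.*

(ii) *$\liminf T_n>\beta\|\nabla y\|_{L^2(\Omega)}^2$ along every sequence of such triples with $z_n\to0$ in $L^2(\Gamma)$.*

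*Proof.* **Step 1. Lower bounds for general $w$ and $\hat q$.** Call $b\in\mathbb R$ *allowed* if

$$
B=b+(1+2/\delta)w
$$

maps $\Gamma$ into the interior of $\operatorname{dom}j$. Allowed values will exist in both constructions below. With $u=c+w+z$, we have $T=\delta\langle q-\hat q,u-B\rangle$, and

$$
\langle q,u-B\rangle\ge\tau^{-1}\big(J(u)-J((1-\tau)u+\tau B)\big),\qquad0<\tau\le1. \tag{4.1}
$$

Take $\tau=1$ and use (2.2) with $r$ equal to the mean of $\hat q$. This proves (i).

For (ii), pass to a subsequence along which $T_n$ tends to its lower limit $T_*$, which we may assume finite. By (i), we may also assume that $c_n\to c$ and that $z_n\to0$ a.e. on $\Gamma$. From now on, $u=c+w$. By (4.1) with $\tau=1$ and Fatou's lemma, $J(u)<\infty$ and

$$
T_*\ge\delta\Big(-J(B)+\int_\Gamma\hat q\,(B-u)\Big). \tag{4.2}
$$

For $0<\tau<1$, the function $u_\tau=(1-\tau)u+\tau B$ takes values in a compact subset of the interior of $\operatorname{dom}j$, where $j$ is continuous. By convexity, the integrand on the right of (4.1) is at least $-j(B)$. Fatou's lemma and the subgradient inequality at $u_\tau$ give

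$$
T_*\ge\delta\int_\Gamma(r_\tau-\hat q)(u-B),\qquad r_\tau:=\min\partial j(u_\tau). \tag{4.3}
$$

Both (4.2) and (4.3) hold for every allowed $b$, so $b$ may be chosen depending on $c$.

**Step 2. Preparations.** The monotone graph $(\partial j)^{-1}$ is single-valued and differentiable at almost every point of $I$. It is not constant on the set of these points, because $\partial j$ is not a step. Choose two such points $r_1<r_2$ with values $s_1<s_2$. There is $c_0>0$ such that, for $i=1,2$ and all small $\varepsilon>0$,

$$
r\in\partial j(s),\quad|s-s_i|\ge\varepsilon\quad\Longrightarrow\quad|r-r_i|\ge c_0\varepsilon. \tag{4.4}
$$

Fix Lipschitz functions $\phi,\psi$ with values in $[0,1]$, and sets $\Gamma_1,\Gamma_2\subset\Gamma$ of positive measure, such that

$$
\psi=1\text{ on }\Gamma_1,\qquad\phi=1\text{ on }\operatorname{supp}\psi,\qquad\phi=0\text{ on }\Gamma_2.
$$

In both cases below, $\hat u=y+w$ takes values in $[s_1,s_2]$ and equals $s_i$ on $\Gamma_i$, where $r_i\in I\cap\partial j(s_i)$. In the second case the points $(s_i,r_i)$ are chosen anew. We always put $\hat q=r_i$ where $\hat u=s_i$, and $\hat q=\min\partial j(\hat u)$ elsewhere. Thus $r_1\le\hat q\le r_2$, and the mean of $\hat q$ belongs to $I$.

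**Step 3. The case $\operatorname{dom}j=\mathbb R$.** Set

$$
\lambda=s_2-s_1-\varepsilon,\qquad y=s_2-\varepsilon\phi,\qquad w=-\lambda\phi.
$$

Every $b$ is allowed. Since $u-\hat u=c-s_2+\varepsilon\phi$, we can choose $b$ so that $\delta(u-B)=(2\lambda/\varepsilon)(u-\hat u)$. As $\tau\downarrow0$, the functions $r_\tau$ converge pointwise and boundedly to a selection $r\in\partial j(u)$. Hence

$$
T_*\ge\frac{2\lambda}{\varepsilon}\int_\Gamma(r-\hat q)(u-\hat u).
$$

The integrand is nonnegative. On at least one of $\Gamma_1$ and $\Gamma_2$, we have $|u-\hat u|\ge\varepsilon/2$. By (4.4),

$$
T_*\ge\tfrac12\lambda c_0\varepsilon\min_i|\Gamma_i|.
$$

For small $\varepsilon$ this exceeds $\beta\|\nabla y\|_2^2=\beta\varepsilon^2\|\nabla\phi\|_2^2$.

**Step 4. The case $\operatorname{dom}j\ne\mathbb R$.** Let $s_-<s_+$ be the endpoints of $\operatorname{dom}j$. After replacing $j(s)$ by $j(-s)$ and changing all signs, we may assume that $s_+<\infty$.

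We choose $r_1\in I\cap\partial j(s_1)$ and $\varepsilon,\lambda>0$ such that $s_1+\varepsilon+\lambda=s_+$ and

$$
s_+-\tfrac34\varepsilon-(1+2/\delta)\lambda>s_-,\qquad
2\lambda|\Gamma_1|(r_*-r_1)>\beta\varepsilon^2\|\nabla\phi\|_2^2, \tag{4.5}
$$

where $r_*=\min\partial j(s_1+\varepsilon/4)$. This is possible for the following reasons.

* If $s_-=-\infty$, keep the point $(s_1,r_1)$ from Step 2 and take $\varepsilon$ small.
* If $s_->-\infty$, fix $\lambda$ with $(1+2/\delta)\lambda<(s_+-s_-)/4$ and let $r_1\to-\infty$. Then $s_1\to s_-$, while $\varepsilon$ and $r_*$ remain bounded.

Next take $r_2$ large and $s_2\in(\partial j)^{-1}(r_2)$, so that $s_2>s_+-\varepsilon$. Set

$$
y=s_2-(s_2-s_++\varepsilon)\phi,\qquad w=-\lambda\psi.
$$

Then $|\nabla y|\le\varepsilon|\nabla\phi|$. On $\operatorname{supp}\psi$ we have $\hat u=s_+-\varepsilon-\lambda\psi$, so $\hat q$ is bounded there independently of $r_2$. Also $c\le s_+$, since $J(u)<\infty$.

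Suppose that $c<s_+-\varepsilon/2$. The value $b=s_+-\varepsilon/4$ is allowed, and $B-u=b-c-(2\lambda/\delta)\psi$. For large $r_2$, we have $\int_\Gamma\hat q\ge r_2|\Gamma_2|-|r_1||\Gamma|>0$. Thus (4.2) gives

$$
T_*\ge\tfrac14\delta\varepsilon|\Gamma_2|r_2-C,
$$

with $C$ independent of $c$ and $r_2$. Fix $r_2$ so large that this exceeds $\beta\varepsilon^2\|\nabla\phi\|_2^2$.

Suppose instead that $c\ge s_+-\varepsilon/2$. For $0<\iota<\varepsilon/4$, the value $b=c-\iota$ is allowed, and $\delta(u-B)=\delta\iota+2\lambda\psi$. For small $\tau$,

$$
u_\tau\ge s_+-\tfrac34\varepsilon-\lambda\psi\ge s_1+\varepsilon/4.
$$

Therefore $r_\tau\ge r_*\ge r_1$ everywhere, and $r_\tau\ge\hat q$ on $\operatorname{supp}\psi$. By (4.3),

$$
T_*\ge2\lambda|\Gamma_1|(r_*-r_1)-\delta\iota|\Gamma|(r_2-r_1).
$$

Let $\iota\downarrow0$ and use (4.5). ∎

Write $(u)_\omega$ for the mean of $u$ in $\omega$.

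**Lemma 4.3** (Nonconstancy). *There are a smooth domain $\omega\Subset\Omega$ with $|\Omega\setminus\omega|<\eta$, an admissible source $f_0$, a state $u_0$ for $(\beta\mathbb I,f_0)$, and $c_1>0$ with the following property. Put $E_0=\beta\|\nabla u_0\|_2^2$. If $A\in\mathcal M$ and $u$ is an $\omega$-state for $(A,f_0)$, then*

$$
\int_\Omega A\nabla u\cdot\nabla u\le E_0\quad\Longrightarrow\quad\|u-(u)_\omega\|_{L^2(\omega)}\ge c_1.
$$

*Proof.* Exhaust $\Omega$ by increasing smooth domains $\omega_n\Subset\Omega$. Choose $w_n\in V$ that vanishes in $\omega_n$ and has the trace of $w$. Define

$$
\langle f_n,\varphi\rangle=\beta\int_\Omega\nabla(y+w_n)\cdot\nabla\varphi+\int_\Gamma\hat q\varphi,\qquad E_n=\beta\|\nabla(y+w_n)\|_2^2.
$$

Then $f_n$ is admissible, and $y+w_n$ is a state for $(\beta\mathbb I,f_n)$.

Suppose that, for infinitely many $n$, some $\omega_n$-state for some $(A_n,f_n)$ is constant in $\omega_n$ and has energy at most $E_n$. Write it as $u_n=c_n+w_n+z_n$, with $z_n=0$ in $\omega_n$, and set

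$$
D_n=\int_\Omega A_n\nabla z_n\cdot\nabla z_n+\int_\Omega(\beta\mathbb I-A_n)\nabla w_n\cdot\nabla w_n.
$$

Poincaré's inequality gives $\|z_n\|_V^2\le CD_n$. Testing (2.1) with $1$ gives $\langle q_n-\hat q,1\rangle=0$. Testing with $w_n$ gives

$$
\int_\Omega A_n\nabla u_n\cdot\nabla u_n-E_n=D_n-2\langle q_n-\hat q,w\rangle-\beta\|\nabla y\|_2^2.
$$

Testing with $z_n$ and using Young's inequality gives

$$
\begin{aligned}
\langle q_n-\hat q,z_n\rangle
&=\int_\Omega\big(\beta\nabla y+(\beta\mathbb I-A_n)\nabla w_n-A_n\nabla z_n\big)\cdot\nabla z_n\\
&\le\frac{D_n}{2\delta}+\frac{\beta^2}{2\alpha}\int_{\Omega\setminus\omega_n}|\nabla y|^2.
\end{aligned}
$$

Together these imply

$$
\tfrac12D_n+T_n\le\beta\|\nabla y\|_2^2+o(1).
$$

By Lemma 4.2(i), $D_n$ is bounded. Hence $z_n\rightharpoonup0$ in $V$ and $z_n\to0$ in $L^2(\Gamma)$. This contradicts Lemma 4.2(ii).

Fix a large $n$, and take $\omega=\omega_n$, $f_0=f_n$ and $u_0=y+w_n$. If no $c_1$ existed, Lemma 2.2(ii) and Theorem 2.3 would produce an $\omega$-state that is constant in $\omega$ and has energy at most $E_0$. We have just excluded this. ∎

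### 4.3. An interior problem with prescribed inclusions

Fix $\omega$ as in Lemma 4.3. Let $\mathcal S$ be the family of finite unions $S$ of pairwise disjoint closed balls in $\omega$ with $|S|<\eta$. Since $d\ge2$, the set $\omega\setminus S$ is connected.

By a *pair* we mean $(\theta,u)\in L^\infty(\omega;[0,1])\times H^1(\omega)$ with

$$
\int_\omega\theta\ge3\eta,\qquad\int_\omega(1-\theta)\ge3\eta. \tag{4.6}
$$

The restriction of every element of $\Theta$ satisfies (4.6). Define

$$
F(\theta,u)=\int_\omega\mu[\theta]|\nabla u|^2=\sup_{p\in L^2(\omega)^d}\int_\omega\Big(2p\cdot\nabla u-\frac{|p|^2}{\mu[\theta]}\Big). \tag{4.7}
$$

Since $1/\mu$ is affine, $F$ is convex and weakly lower semicontinuous. This is the harmonic mean functional of [11].

A pair is *$S$-optimal* if it has $\theta=1$ on $S$ and minimizes $F$ among all such pairs with the same *data*, that is, the same $\int_\omega\theta$ and the same trace on $\partial\omega$. An $S$-optimal pair exists for all data.

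For an $S$-optimal pair, put $p=\mu[\theta]\nabla u$. Varying $u$ and $\theta$, and using $\mu'=\frac{\beta-\alpha}{\alpha\beta}\mu^2$, gives a multiplier $m\ge0$ such that

$$
\operatorname{div}p=0\text{ in }\omega,\qquad
\theta=0\text{ on }\{|p|>m\}\setminus S,\qquad
\theta=1\text{ on }\{|p|<m\}\cup S. \tag{4.8}
$$

By (4.6),

$$
3\eta m^2\le\|p\|_2^2\le\beta F(\theta,u). \tag{4.9}
$$

**Lemma 4.4** (Expansion around an inclusion). *Let $(\theta,u)$ be $S$-optimal. Let $\overline B_\rho$ be a ball of $S$, with its center taken as the origin, and let $B_R\Subset\omega$, $R>\rho$, meet no other ball of $S$. Put $k_0=1$ and*

$$
k_l=\frac{\alpha(2l+d-2)}{(\alpha+\beta)l+\alpha(d-2)}\in(0,1)\qquad(l\ge1).
$$

(i) *If $F(\theta,u)\le M$, then $|p(x)|\le C(\rho-|x|)^{-1/4}$ in $B_\rho$. The constant depends on the pair only through $M$.*

(ii) *If $\theta=0$ in $B_R\setminus\overline B_\rho$, then in this annulus*

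$$
u(x)=\sum_{l\ge0}H_l(x)\Big(1+(k_l-1)(\rho/|x|)^{2l+d-2}\Big), \tag{4.10}
$$

*where $H_l$ is a homogeneous harmonic polynomial of degree $l$.*

*Proof.* Let $g=p-\alpha\nabla u$ in the annulus and $g=0$ elsewhere. By (4.8), $|g|\le m$. Let $Z$ be the Newtonian potential solving $\alpha\Delta Z=-\operatorname{div}g$. Then $\|\nabla Z\|_2\le Cm$. Moreover, $Z$ is harmonic in $B_\rho$, where

$$
|\nabla Z(x)|\le Cm\int_{B_R\setminus B_\rho}|x-x'|^{-d}\,dx'\le Cm\log\frac{2R}{\rho-|x|}.
$$

The function $h=u-Z\in H^1(B_R)$ is harmonic off $\partial B_\rho$. On this sphere, $\alpha\partial_rh^{\rm out}=(\beta\partial_ru-\alpha\partial_rZ)^{\rm in}$. In particular, $h$ has zero flux through the spheres in the annulus.

Expand $u=\sum U_l$ and $Z=\sum Z_l$ in homogeneous harmonic polynomials in $B_\rho$. Matching traces, we have in the annulus

$$
h=\sum_l\Big(H_l+(U_l-Z_l-H_l)(\rho/|x|)^{2l+d-2}\Big),\qquad H_0=U_0-Z_0.
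$$

The flux condition gives $U_l=k_l(H_l+Z_l)$. When $g=0$, this proves (ii).

The regular part $H=\sum H_l$ is harmonic in $B_R$. Green's formula on an intermediate sphere gives $\|\nabla H\|_{L^\infty(B_\rho)}\le C\|\nabla h\|_{L^2(B_R)}$. For $l\ge1$ we can write $k_l=a_0+a_1/(l+a_2)$ with $a_2\ge0$. With $G=H+Z$, it follows that

$$
\nabla u(x)=a_0\nabla G(x)+a_1\int_0^1t^{a_2}(\nabla G)(tx)\,dt\qquad(x\in B_\rho).
$$

The preceding bounds and (4.9) prove (i). ∎

**Lemma 4.5** (Exact penalization). *For $S\in\mathcal S$ and $M>0$, there is $W\in V$, vanishing outside $S$, with the following property. Let $(\theta,z)$ be any pair with $F(\theta,z)\le M$, and let $(\tilde\theta,v)$ be $S$-optimal with the same data. Then*

$$
F(\theta,z)+\int_\omega(\beta-\kappa[\theta])|\nabla W|^2\ge F(\tilde\theta,v),
$$

*and the inequality is strict unless $\theta=1$ a.e. on $S$.*

*Proof.* Let $p$ and $m$ belong to $(\tilde\theta,v)$. Since $F(\tilde\theta,v)\le\beta M/\alpha$, Lemma 4.4(i) applies uniformly. On each ball $B_\rho(x_0)$ of $S$, set $W=K(\rho-|x-x_0|)^{3/4}$. This function is in $H^1_0$ of the ball. For a sufficiently large $K$, independent of the pair, $\alpha\beta|\nabla W|^2>|p|^2$ a.e. on $S$.

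By (4.7), (4.8) and the equality of the data,

$$
F(\theta,z)-F(\tilde\theta,v)\ge\frac{\beta-\alpha}{\alpha\beta}\int_\omega(\theta-\tilde\theta)(|p|^2-m^2)
\ge-\frac{\beta-\alpha}{\alpha\beta}\int_S(1-\theta)|p|^2.
$$

Since $\beta-\kappa[\theta]=(\beta-\alpha)(1-\theta)$, the assertion follows. ∎

Call a pair *unmixed* if $\theta\in\{0,1\}$ a.e. on $\{\nabla u\ne0\}$. The next lemma is a local form of a result of Casado-Díaz [4]; see also [5, Theorem 4.1]. We include the proof.

**Lemma 4.6** (Unmixed pairs have harmonic flux). *If an $S$-optimal pair is unmixed, then $\operatorname{curl}p=0$ in $\omega\setminus S$. In particular, $p$ is harmonic there.*

*Proof.* If $m=0$, then (4.8) gives $p=\alpha\nabla u$ off $S$. If $m>0$, then $b=1/\mu[\theta]$ takes only the values $1/\alpha$ and $1/\beta$. By (4.8), the values at two points outside $S$ satisfy

$$
(p-p')\cdot(bp-b'p')=\tfrac{b+b'}2|p-p'|^2+\tfrac{b-b'}2(|p|^2-|p'|^2)\ge\beta^{-1}|p-p'|^2.
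$$

Let $D_h$ denote a difference quotient and let $\varphi\in C_c^\infty(\omega\setminus S)$. Testing $\operatorname{div}D_hp=0$ with $\varphi^2D_hu$ bounds $\varphi D_hp$ in $L^2$. Thus $p\in H^1_{\rm loc}(\omega\setminus S)$.

For $X=p_ie_k-p_ke_i$, the identity $bp=\nabla u$ gives $\operatorname{div}(bX)=0$. We use the renormalization property of DiPerna and Lions [7, §II]: if $X\in H^1_{\rm loc}$, $b\in L^\infty$ and $\operatorname{div}(bX)=0$, then $\operatorname{div}(b^2X)=-b^2\operatorname{div}X$.

On the other hand, $b^2=(1/\alpha+1/\beta)b-1/(\alpha\beta)$, so $\operatorname{div}(b^2X)=-(\alpha\beta)^{-1}\operatorname{div}X$. Since $b^2\ne(\alpha\beta)^{-1}$, we conclude that $\operatorname{div}X=0$. ∎

### 4.4. Inclusions that exclude unmixed solutions

**Proposition 4.7** (Obstruction). *For all $M,c_1>0$, there is $S\in\mathcal S$ such that no unmixed $S$-optimal pair satisfies*

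$$
F(\theta,u)\le M,\qquad\|u-(u)_\omega\|_{L^2(\omega)}\ge c_1. \tag{4.11}
$$

*Proof.* Suppose that such a pair exists for every $S\in\mathcal S$. We normalize by $(u)_\omega=0$.

**Step 1. A first family of balls.** Choose a finite union $P\subset\omega$ of closed dyadic cubes with $|\omega\setminus P|<\eta/2$. By Vitali's covering theorem for surface measure on $\partial P$, there is $S_0\in\mathcal S$ with

$$
|S_0|<\eta/2,\qquad\mathcal H^{d-1}(\partial P\setminus\operatorname{int}S_0)<\frac{\eta}{2\operatorname{diam}\Omega}.
$$

Follow a ray in a given direction from a point of $P$ until it first meets $\partial P$. Projecting the uncovered part of $\partial P$ along that direction gives the following property.

> (∗) For each unit vector $e$, every point of $\omega$ outside a set of measure less than $\eta$ is joined to $\operatorname{int}S_0$ by a segment in $\omega$ parallel to $e$.

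**Step 2. Compactness.** Let $\mathcal K$ be the set of triples $(\theta,u,m)$, with $(u)_\omega=0$ and $p=\mu[\theta]\nabla u$, that satisfy (4.6), (4.11), (4.8) with $S=S_0$, and $\operatorname{curl}p=0$ off $S_0$.

Fix distinct points $x_1,\dots,x_N\in\omega\setminus S_0$. For small $\rho$, let $(\theta_\rho,u_\rho)$ be a pair as supposed for

$$
S_0\cup\bigcup_{i\le N}\overline B_\rho(x_i).
$$

By (4.9), along a sequence $\rho\to0$, the functions $\theta_\rho,u_\rho,p_\rho$ converge weakly to some $\theta,u,p$, and $m_\rho\to m$. By Lemma 4.6, $p_\rho\to p$ locally uniformly away from $S_0$ and the points $x_i$.

Consequently the relation $\nabla u=p/\mu[\theta]$ and the conditions (4.6), (4.8) and (4.11) pass to the limit. The distribution $\operatorname{curl}p\in H^{-1}$ cannot be supported at finitely many points unless it vanishes, since $d\ge2$. Hence $(\theta,u,m)\in\mathcal K$.

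The same reasoning shows that $\mathcal K$ is sequentially compact, with locally uniform convergence of fluxes off $S_0$.

We claim that the limit just constructed satisfies

$$
|p(x_i)|\notin(m,m/k_1)\qquad(1\le i\le N). \tag{4.12}
$$

To prove this, take $x_i=0$ and assume $|p(0)|>m>0$. Choose $\overline B_R\subset\omega\setminus S_0$, containing no other $x_k$, on which $|p|>m$. For small $\rho$ we have $|p_\rho|>m_\rho>0$ on $\overline B_R\setminus B_{R/2}$.

**Step 3. The small inclusion is surrounded by the phase $\alpha$.** We show that

$$
U=\{x:\rho<|x|<R,\ |p_\rho(x)|<m_\rho\}
$$

is empty. Otherwise, choose $x_*\in\overline U$ with $r_*=|x_*|$ maximal. Then $\rho<r_*\le R/2$ and $|p_\rho(x_*)|=m_\rho$. The function $|p_\rho|^2-m_\rho^2$ is analytic and not identically zero in the annulus, so its zero set is null. Thus $b=1/\mu[\theta_\rho]$ equals $1/\beta$ in $U$ and equals $1/\alpha$ a.e. in $\{r_*<|x|<R\}$.

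Near $x_*$, write $p_\rho=\nabla h$ with $h$ harmonic. Use $h$ as one coordinate in a coordinate box $\mathcal N$ around $x_*$. Since $\nabla u_\rho=b\nabla h$, the function $u_\rho$, and hence $b$, depends only on $h$ in $\mathcal N$. Therefore the open sets $h(U\cap\mathcal N)$ and $h(\mathcal N\setminus\overline B_{r_*})$ are disjoint.

The value $h(x_*)$ lies in the closure of the first set, so it does not belong to the second. After changing the sign of $h$ if necessary, $h>h(x_*)$ outside $\overline B_{r_*}$ near $x_*$. In particular, the restriction of $h$ to $\partial B_{r_*}$ has a local minimum at $x_*$. At this point the tangential gradient vanishes, $\partial_rh=m_\rho$, and the spherical Laplacian is nonnegative. Harmonicity gives

$$
\partial_r|p_\rho|^2(x_*)=2m_\rho\,\partial_r^2h(x_*)\le-\frac{2(d-1)m_\rho^2}{r_*}<0.
$$

This contradicts the maximality of $r_*$. Thus $|p_\rho|\ge m_\rho$ throughout the annulus, and $\theta_\rho=0$ a.e. there.

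**Step 4. The flux at the equator.** We can now use (4.10), with polynomials $H_l^\rho$. On $\partial B_{R/2}$, the functions $u_\rho$ converge uniformly to $u$, which is harmonic in $B_R$. The factors in (4.10) tend to $1$ there, uniformly in $l$. Hence $\sum_l\|H_l^\rho\|_{L^2(\partial B_{R/2})}^2$ is bounded, and $H_1^\rho\to\xi\cdot x$, where $\xi=p(0)/\alpha$.

After rescaling, the term of degree $l$ carries the factor $\rho^{l-1}$. Therefore

$$
\frac{u_\rho(\rho x)-H_0^\rho}{\rho}\longrightarrow(\xi\cdot x)\big(1+(k_1-1)|x|^{-d}\big)
$$

in $L^2(\{1<|x|<2\})$. By harmonicity, the convergence also holds locally in $C^1$. At points $x\perp\xi$, Step 3 gives

$$
m\le|p(0)|\big(1+(k_1-1)|x|^{-d}\big).
$$

Letting $|x|\downarrow1$ proves (4.12).

**Step 5. Conclusion.** Apply (4.12) to the first $N$ points of a dense sequence in $\omega\setminus S_0$, and let $N\to\infty$. By compactness, some element of $\mathcal K$ has the property that $|p|$ omits the interval $(m,m/k_1)$ on the connected set $\omega\setminus S_0$.

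By (4.6), $\theta$ cannot vanish a.e. off $S_0$. We distinguish two cases.

* If $m=0$, then $p$ vanishes on a set of positive measure off $S_0$. By analyticity it vanishes everywhere off $S_0$.
* If $m>0$, connectedness forces $|p|\le m$ off $S_0$. Equality holds somewhere, by (4.6) and (4.8). Since $\Delta|p|^2=2|\nabla p|^2$, the strong maximum principle shows that $p$ is constant off $S_0$.

In both cases, $p=p_0$ is constant off $S_0$. In each ball of $S_0$, the field $p-p_0$ is a divergence-free gradient with zero normal trace, so it vanishes. Thus $p=p_0$ in $\omega$, and $p_0\ne0$ by (4.11).

For a unit vector $e\perp p_0$, the relation $\nabla u=p_0/\mu[\theta]$ gives $\partial_eu=0$, and then $\partial_e\theta=0$. By (∗), $\theta=1$ outside a set of measure less than $\eta$. This contradicts (4.6). ∎

### 4.5. Construction of a source without a scalar minimizer

*Proof of Theorem 4.1,* (a) ⇒ (b). Suppose that $\partial j$ is not a step. Take $\omega,f_0,u_0,E_0,c_1$ from Lemma 4.3. With $M=E_0$, choose $S$ by Proposition 4.7 and then $W$ by Lemma 4.5.

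**Step 1. An auxiliary minimum.** Set

$$
e=\inf\Big\{\int_\Omega A\nabla u\cdot\nabla u:\ (\theta,A)\in\mathcal{RD},\ \theta=1\text{ on }S,\ u\text{ is an }\omega\text{-state for }(A,f_0)\Big\}.
$$

Taking $u=u_0$ and any laminate with $\theta\in\Theta$ and $\theta=1$ on $O\cup S$ shows that $e\le E_0$.

Let $(\theta,A)\in\mathcal{RD}$ be arbitrary, and let $u$ be an $\omega$-state for $(A,f_0)$. If a pair $(\tilde\theta,v)$ has the same data in $\omega$ and satisfies $\tilde\theta=1$ on $S$, then

$$
e\le\int_OA\nabla u\cdot\nabla u+F(\tilde\theta,v). \tag{4.13}
$$

Indeed, we may replace the triple in $\omega$ by $(\tilde\theta,L[\tilde\theta,n],v)$ with $n\parallel\nabla v$.

By Lemma 2.2(ii), a minimizing sequence for $e$ has a subsequence with a limit $(\theta_*,A_*,u_*)$. Theorem 2.3, (H3) and the lower semicontinuity of $F$ show that $u_*$ is an $\omega$-state and that

$$
\int_OA_*\nabla u_*\cdot\nabla u_*+F(\theta_*,u_*)\le e.
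$$

Redefine $A_*$ in $\omega$ as the laminate with normal parallel to $\nabla u_*$. The resulting triple attains $e$. By (4.13), $(\theta_*,u_*)$ is $S$-optimal, so $\operatorname{div}(A_*\nabla u_*)=0$ in $\omega$.

**Step 2. The source.** Let $q_*\in\partial J(u_*)$ be the element in (2.1), and define

$$
\langle f,\varphi\rangle=\int_\Omega A_*\nabla(u_*+W)\cdot\nabla\varphi+\langle q_*,\varphi\rangle\qquad(\varphi\in V).
$$

Then $f=f_0$ on $V_\omega$, so $f$ is admissible. The function $u_*+W$ is a state for $(A_*,f)$. Since $A_*=\beta\mathbb I$ on $S$, for this source

$$
\mathcal E(A_*)=e+\beta\|\nabla W\|_2^2,\qquad\langle f,W\rangle=\beta\|\nabla W\|_2^2. \tag{4.14}
$$

**Step 3. Nonexistence.** Suppose that $\theta$ minimizes (1.3) for $f$. Put $a=\kappa[\theta]$ and write its state as $z+W$. By Theorem 3.1, $\mathcal E(a)\le\mathcal E(A_*)$. Testing the state equation with $W$ and using (4.14), we obtain

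$$
\int_\Omega a|\nabla z|^2+\int_\omega(\beta-a)|\nabla W|^2=\mathcal E(a)-\beta\|\nabla W\|_2^2\le e\le E_0. \tag{4.15}
$$

The function $z$ is an $\omega$-state for $(a,f_0)$. It is therefore also one for $(L[\theta,n],f_0)$ with $n\perp\nabla z$. Let $(\tilde\theta,v)$ be $S$-optimal with the data of $(\theta,z)$. By (4.13), Lemma 4.5 and (4.15),

$$
\begin{aligned}
e&\le\int_Oa|\nabla z|^2+F(\tilde\theta,v)\\
&\le\int_Oa|\nabla z|^2+F(\theta,z)+\int_\omega(\beta-a)|\nabla W|^2\\
&\le e-\int_\omega(\kappa[\theta]-\mu[\theta])|\nabla z|^2\le e.
\end{aligned}
$$

All these inequalities are equalities. Hence $\theta=1$ on $S$, and $(\theta,z)$ is $S$-optimal. It is unmixed, because $\kappa[t]>\mu[t]$ for $0<t<1$. By (4.15) and Lemma 4.3, it satisfies (4.11). This contradicts the choice of $S$. ∎

**Remark 4.8** (Interpretation of Theorem 4.1). For the source just constructed, (1.2) has no minimizer either. Every minimizer $(\theta,A)\in\mathcal{RD}$ satisfies $A\nabla u\ne\kappa[\theta]\nabla u$ on a set of positive measure, since otherwise $\theta$ would solve (1.3). Thus the second infimum in (3.1) can be written as a minimum for all admissible sources exactly when the graph is a step.

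## 5. Approximation problem for (1.2) via level set functions

Fix $1<\ell<\infty$. The approximation in [8, Section 4] minimizes

$$
J_\varepsilon(\phi)=\mathcal E(\kappa[\phi_+])+\frac\varepsilon\ell\int_\Omega|\nabla\phi|^\ell
$$

over $U_{\rm ad}=\{\phi\in W^{1,\ell}(\Omega):|\phi|\le1,\ \phi_+\in\Theta\}$. Its relation to (1.2) is discussed there under the hypothesis that an optimal homogenized matrix is the arithmetic mean. For the optimal value, this hypothesis is unnecessary.

**Corollary 5.1** (Convergence of values and loss of compactness). *Let $f$ be admissible. Then $J_\varepsilon$ has a minimizer $\phi^\varepsilon$, and $J_\varepsilon(\phi^\varepsilon)$ tends to the value (3.1) as $\varepsilon\downarrow0$. If (1.3) has no minimizer, then $\|\nabla\phi^\varepsilon\|_{L^\ell}\to\infty$.*

*Proof.* By (H1) and Theorem 2.3, $\theta\mapsto\mathcal E(\kappa[\theta])$ is continuous on $\Theta$ in $L^1$. Existence follows from Rellich's theorem.

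Smooth functions are $L^1$-dense in $\Theta$: mollify, and restore the volume by taking a convex combination with $0$ or $1$. These functions belong to $U_{\rm ad}$. Hence $\min J_\varepsilon$ tends to the value of (1.3).

If $\nabla\phi^\varepsilon$ were bounded along a sequence $\varepsilon\downarrow0$, a subsequence of $\phi^\varepsilon_+$ would converge in $L^1$ to a minimizer of (1.3). ∎

## 6. Application to thermal radiation problems

The source in §4.5 need not have a sign. For convection and radiation, nonexistence also occurs under pure heating.

Let $\Omega$ be the unit ball, and let $\partial j(u)=g(u)=\sigma|u|^{r-2}u$ with $\sigma>0$ and $r\ge2$. Choose $R<1$ with $R^d>1-\gamma$, and put

$$
\theta_0=1-(1-\gamma)R^{-d},\qquad
\theta_*=\begin{cases}\theta_0&\text{in }B_R,\\1&\text{in }\Sigma:=\Omega\setminus\overline B_R,\end{cases}
\qquad A_*=L[\theta_*,e_1].
$$

**Theorem 6.1** (An explicit optimal laminate). *In this setting, for every $s>0$ there is a nonnegative measure $f\in V^*$ for which $(\theta_*,A_*)$ attains the value (3.1) and problem (1.3) has no minimizer. The source is the sum of a bounded function and a smooth density on $\partial B_R$. Its total mass can be taken arbitrarily close to $g(s)|\Gamma|$.*

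*Proof.* **Step 1. Construction.** Put $k=\mu[\theta_0]\in(\alpha,\beta)$ and $\vartheta=(\beta-k)/(d\beta)$. Define

$$
y=x_1\ \text{ in }B_R,\qquad y=x_1\big(1-\vartheta+\vartheta R^d|x|^{-d}\big)\ \text{ in }\Sigma.
$$

Then $\operatorname{div}(A_*\nabla y)=0$ in $\Omega$. Fix $t>1$ with $(\beta-\alpha)(t-1)^2<4t\alpha$, and put $Y=(1+t)\varepsilon y$.

Since $g'(s)>0$, for small $\varepsilon>0$ the implicit function theorem gives $b_\varepsilon\in C^\infty(\Gamma)$ such that

$$
g'(b_\varepsilon)(2b_\varepsilon-2s-Y)=\beta\partial_\nu Y, \tag{6.1}
$$

and $b_\varepsilon\to s$ in $C^\infty(\Gamma)$ as $\varepsilon\downarrow0$.

Let $\bar u(x)=s+\frac{g(s)}{2\beta}(1-|x|^2)$. In $B_R$, set $u_*=\bar u|_{\partial B_R}+\varepsilon x_1$. Extend $u_*$ continuously by a function that is smooth on $\overline\Sigma$ and satisfies

$$
u_*=b_\varepsilon,\qquad-\beta\partial_\nu u_*=g(b_\varepsilon)\qquad\text{on }\Gamma.
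$$

Quadratic interpolation in the radial variable gives such an extension with $u_*\to\bar u$ in $C^2(\overline\Sigma)$.

Define the measure $f=-\operatorname{div}(A_*\nabla u_*)$ in $\Omega$. It vanishes in $B_R$. As $\varepsilon\downarrow0$, its density in $\Sigma$ tends uniformly to $d\,g(s)$, and its density on $\partial B_R$ tends uniformly to $R\,g(s)$. Thus $f\ge0$ for small $\varepsilon$. By construction $u_*$ is the state for $(A_*,f)$, and $\langle f,1\rangle=\int_\Gamma g(b_\varepsilon)$.

**Step 2. An energy identity.** Let $\theta\in\Theta$ and $a=\kappa[\theta]$, and let $u$ be the corresponding state. Put

$$
\dot u=u-u_*,\qquad\dot P=a\nabla u-A_*\nabla u_*,\qquad\dot q=g(u)-g(u_*),\qquad v=u_*-Y.
$$

The trace of $u$ is in $L^r(\Gamma)$, and $J$ is differentiable in every direction $\varphi\in V$ with trace in $L^r(\Gamma)$. For these $\varphi$,

$$
\int_\Omega\dot P\cdot\nabla\varphi=-\int_\Gamma\dot q\varphi.
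$$

As in the translation method of composite theory (see [13]), we add a multiple of this identity with $\varphi=\dot u$ to the energy. We also use it with $\varphi=u_*+v-2s$, together with $\int_\Omega A_*\nabla Y\cdot\nabla\dot u=\int_\Gamma\beta\,\partial_\nu Y\,\dot u$ and (6.1). The result is

$$
\mathcal E(a)-\mathcal E(A_*)=\int_\Omega Q+\int_\Gamma\Big((t-1)\dot q\dot u-(2b_\varepsilon-2s-Y)\big(\dot q-g'(b_\varepsilon)\dot u\big)\Big), \tag{6.2}
$$

where

$$
Q=A_*\nabla v\cdot\nabla\dot u-\dot P\cdot\nabla v+t\dot P\cdot\nabla\dot u.
$$

**Step 3. Signs.** Uniformly for $b_\varepsilon$ near $s$, we have $|\dot q-g'(b_\varepsilon)\dot u|\le C\dot q\dot u$. For small $|\dot u|$ this follows from Taylor's formula. Otherwise, $\dot u$ and $\dot q$ have the same sign and are both bounded away from zero. Since $2b_\varepsilon-2s-Y=O(\varepsilon)$, the boundary integral in (6.2) is nonnegative for small $\varepsilon$.

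In $\Sigma$,

$$
\begin{aligned}
Q&=ta|\nabla\dot u|^2+(\beta-a)(\nabla v-t\nabla u_*)\cdot\nabla\dot u+(\beta-a)\nabla u_*\cdot\nabla v\\
&\ge(\beta-a)\Big(\nabla u_*\cdot\nabla v-\frac{\beta-\alpha}{4t\alpha}|\nabla v-t\nabla u_*|^2\Big).
\end{aligned}
$$

Both $\nabla u_*$ and $\nabla v$ converge uniformly on $\overline\Sigma$ to the nonvanishing field $\nabla\bar u$. By the choice of $t$, the last bracket is positive for small $\varepsilon$. Hence $Q\ge0$ in $\Sigma$, with equality only where $a=\beta$ and $\nabla\dot u=0$.

In $B_R$, we have $\nabla v=-t\varepsilon e_1$, and so

$$
\frac Qt=\frac{|a\nabla u-k\varepsilon e_1|^2}{a}
+k^2\varepsilon^2\Big(\frac1{\mu[\theta]}-\frac1{\kappa[\theta]}\Big)
+k^2\varepsilon^2\frac{\beta-\alpha}{\alpha\beta}(\theta-\theta_0).
$$

The first two terms are nonnegative, and $\int_{B_R}(\theta-\theta_0)=\int_\Sigma(1-\theta)\ge0$.

None of the smallness conditions on $\varepsilon$ depends on $\theta$. We have therefore proved that $\mathcal E(\kappa[\theta])\ge\mathcal E(A_*)$ for all $\theta\in\Theta$. By Theorem 3.1, $(\theta_*,A_*)$ is optimal.

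**Step 4. Equality is impossible.** Equality would force $\dot u$ to be constant in $\Sigma$. In $B_R$ it would force $\theta\in\{0,1\}$ and $a\nabla u=k\varepsilon e_1$. Then $\partial_2\dot u=0$ in $B_R$, and the trace of $\dot u$ on $\partial B_R$ is constant. Hence $\dot u$ is constant in $B_R$, and $a=k$ there. This contradicts $a\in\{\alpha,\beta\}$. ∎

**Remark 6.2** (Orientation of the layers). In this example the heat crosses the optimal layers perpendicularly, so it meets the harmonic mean of the conductivities. Under the Dirichlet condition the optimal layers are parallel to the flux [11]. The example exists for arbitrarily small total power. By Corollary 5.1, its level set minimizers are unbounded in $W^{1,\ell}$ as the regularization parameter tends to zero.

## 7. Conclusion

For two isotropic phases in a bounded Lipschitz domain of dimension at least two, and for any nonzero maximal monotone boundary graph through the origin, we have proved the following.

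* For every admissible source, the design problem, the scalar problem and the homogenized problem have the same value. A simple laminate attains it, and the level set approximation recovers it.
* The scalar problem is solvable for every admissible source in $V^*$ exactly when the graph is a step.
* For convection and radiation in a ball, solvability fails for explicit nonnegative measure sources.

The sources in our nonexistence results are not claimed to lie in $L^2(\Omega)$. Whether (1.3) can fail to have a minimizer for such sources, in particular for a constant one, is not decided here.
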